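# Rhythmic neuromorphic control of a nonlinear pendulum by spikes and short bursts: A global hybrid systems analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic neuromorphic feedback loop pushes a damped pendulum each time it passes its resting position. Petri, Postoyan and Heemels proved that this loop has a unique, exponentially stable hybrid limit cycle when the pendulum is linearized and each push is a Dirac pulse. We remove both simplifications. We consider the nonlinear pendulum with damping $\alpha\in(0,2)$ and rectangular bursts of total impulse $I$ and duration $d\in[0,1]$, where $d=0$ is the Dirac case. An oscillatory hybrid limit cycle exists if and only if $I$ is below a threshold $I_c$, which satisfies $\pi\alpha<I_c<4\alpha/(1-5d^2/24)$. It is then the only cycle, it is exponentially stable, and it attracts almost every initial condition. For $I_c<I<2\pi\alpha/(1+d^2/5)$, two mirror-image rotations take its place. For Dirac pulses, we determine the behavior for every $I>0$ and prove that a slow one-bit adaptation of $I$, started from a swinging motion with $I<I_c$, practically achieves any amplitude below $\pi$. Some bound on $d$ is needed, as uniqueness can fail for $d=\pi$.

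## I. Introduction

Neuromorphic controllers act through spikes and bursts, which makes them natural candidates for generating rhythms in mechanical systems. The pendulum driven by bursting neurons in [1] has become a benchmark for this idea. Even for this plant, it is difficult to determine which rhythms the closed loop has and which initial conditions lead to them.

Petri, Postoyan and Heemels [2] studied the benchmark in the hybrid formalism of [3]. For the linearized pendulum with Dirac pulses of any size $I>0$, they proved existence, uniqueness and uniform exponential stability of a hybrid limit cycle. Their proof uses the fact that all solutions of the linear model jump at the same constant rate. They left open the nonlinear pendulum, bursts of positive duration, and the analysis of their adaptation rule for $I$. This paper addresses these three questions.

We model the underdamped nonlinear pendulum, full revolutions included, with rectangular bursts of duration $d\le1$, which is about a third of the natural half-period (Sections III and IV). We characterize the impulses that produce an oscillation, and prove that this oscillation is unique and almost globally attractive. We obtain the exponential estimate of [2] with a linear gain, and identify the bounded sets on which it is uniform. We also treat rotations, for all $I$ if $d=0$ and for $I<2\pi\alpha/(1+d^2/5)$ otherwise (Section V). Neither the amplitude nor the damping is assumed to be small. We then apply the results to published examples and show that long bursts can destroy uniqueness (Section VI). Finally, for Dirac pulses and small adaptation steps, we prove the practical convergence anticipated in [2] (Section VII).

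Several other works study related loops. Medvedeva, Franci and Castaños [4] analyze rectangular bursts by describing functions and assume that the predicted cycle is stable. As reported in [6], Medvedeva and Castaños [5] give Poincaré-map conditions for existence, uniqueness and local asymptotic stability. Wu and Cecconi [6] characterize local stability of a rotation whose existence is assumed, and [7] gives a small-gain criterion for one-to-one rhythms. The last two works include neuron dynamics, which we do not model. Global results for nonlinear mechanical systems under a different, relay-based actuation appear in [8]. The results below are global, and their hypotheses involve only $(\alpha,d,I)$.

Return maps and separatrix comparisons are classical tools for clocks and pendula [9]. Pendula with impulses were also studied by Kalitin [10]. We have not had access to [5] or [10], so some overlap with them, particularly for $d=0$, cannot be excluded.

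## II. Preliminaries

We write $|x|_{\mathcal A}$ for the Euclidean distance from $x$ to a set $\mathcal A$. We let $\mathrm{SGN}(z)=\{z/|z|\}$ for $z\ne0$ and $\mathrm{SGN}(0)=\{-1,1\}$. Hybrid solutions $x(t,j)$ and the hybrid basic conditions are as in [3, Definition 2.6 and Assumption 6.5]. Throughout, $\alpha\in(0,2)$ and
$$a:=\tfrac\alpha2,\qquad b:=\sqrt{1-a^2},\qquad \kappa:=\sqrt{1+a^2},\qquad \rho:=e^{-a\pi/b}.$$

We use the standard phase portrait of the free pendulum $\dot q=p$, $\dot p=-\alpha p-\sin q$.

**(F1)** The energy $E=p^2/2+1-\cos q$ satisfies $\dot E=-\alpha p^2$, and every solution converges to an equilibrium. The points $(0,0)$ and $(2\pi,0)$ are foci. The point $(\pi,0)$ is a saddle with eigenvalues $\lambda>0$ and $-1/\lambda$, where $\lambda(\lambda+\alpha)=1$. Hence a solution in the strip $0<q<2\pi$ either stays there and converges to the saddle, or reaches the boundary in finite time with $p\neq0$.

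**(F2)** Over $0\le q<\pi$, one stable branch of the saddle is a graph $p=p_s(q)>0$, on which $E>2$ and $p_s'=-\alpha-\sin q/p_s$. One unstable branch is a graph $p=-p_u(q)<0$. We set
$$w:=p_u(0)\in(0,2),\qquad p_s(q):=0\ \text{ for } q\ge\pi .$$
The other two branches follow from the symmetry $(q,p)\mapsto(2\pi-q,-p)$.

**(F3)** Let $0\le q<2\pi$ and $p>0$ initially. If $p<p_s(q)$, the solution stops once, at an angle below $\pi$, and returns to $q=0$. If $p>p_s(q)$, it reaches $q=2\pi$ with $p>0$ throughout.

## III. Problem statement

The plant is
$$\ddot\vartheta+\alpha\dot\vartheta+\sin\vartheta=u. \tag{1}$$
Each crossing of $\vartheta\in2\pi\mathbb Z$ triggers a burst of total impulse $I>0$ in the direction of the crossing. For $d>0$, the burst is a torque of magnitude $I/d$ that lasts $d$ units of time, unless a new crossing triggers the next burst earlier. For $d=0$, it is a Dirac pulse, which gives the closed loop of [2] before linearization. To cover both cases, we set
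$$(A,J):=(I/d,\,0)\ \text{ if } d>0,\qquad (A,J):=(0,\,I)\ \text{ if } d=0,$$
so that $I=Ad+J$.

We want to find the limit cycles of this loop and the solutions they attract. Except in Proposition 4, we assume that $d\in[0,1]$.

## IV. Hybrid model of closed-loop system

### A. Variables

Let $\sigma\in\{-1,1\}$ be the direction of the last crossing. We measure the angle $q\in[0,2\pi]$ and the velocity $p$ in that direction, so that $\vartheta=\sigma q$ modulo $2\pi$ and $\dot\vartheta=\sigma p$. A timer $\tau\in[0,d]$ stores the remaining duration of the burst. The state is
$$x=(q,p,\tau,\sigma)\in\mathbb X:=[0,2\pi]\times\mathbb R\times[0,d]\times\{-1,1\}.$$

### B. Hybrid model

Let $\Lambda(\tau):=\{1\}$ for $\tau>0$ and $\Lambda(0):=[0,1]$. The closed loop is
$$\mathcal H_I:\ \begin{cases}\dot x\in\{(p,\,-\alpha p-\sin q+A\ell,\,-\ell,\,0):\ell\in\Lambda(\tau)\}, & x\in\mathbb X,\\ x^+\in\{(0,\,|p|+J,\,d,\,\sigma z):z\in\mathrm{SGN}(p)\}, & x\in\mathcal D,\end{cases} \tag{2}$$
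where $\mathcal D:=\{x\in\mathbb X:q=0,\ p\le0\}\cup\{x\in\mathbb X:q=2\pi,\ p\ge0\}$. The set $\mathcal E:=\{x\in\mathcal D:p=0\}$ describes the pendulum at rest at the bottom.

**Proposition 1.** *System $\mathcal H_I$ satisfies the hybrid basic conditions, and its solutions are unique until they visit $\mathcal E$. A maximal solution that avoids $\mathcal E$ either jumps infinitely often or converges to the saddle.*

**Proof:** The flow and jump sets are closed. Both maps are locally bounded and have closed graphs and nonempty values, and the flow map has convex values. During flow, $\ell=0$ almost everywhere on $\{\tau=0\}$, so the torque is $A$ until the timer expires and zero afterwards. Flows are therefore unique, and they do not escape in finite time. Flow is possible from $\mathbb X\setminus\mathcal D$. On $\mathcal D\setminus\mathcal E$ it is impossible, and the jump map is single-valued. The last claim follows from (F1). $\blacksquare$

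### C. Hybrid limit cycles

Let $\mathbb X_0$ be the set of initial conditions whose maximal solution avoids $\mathcal E$ and jumps infinitely often. We use the notion of periodicity of [2], which adapts [11].

**Definition 1.** A solution in $\mathbb X_0$ is *$(T,N)$-periodic*, where $T\ge0$, $N\in\mathbb Z_{\ge0}$ and $T+N>0$, if $x(t+T,j+N)$ is defined and equals $x(t,j)$ for all $(t,j)\in\operatorname{dom}x$. Its range is a *hybrid limit cycle*. The cycle is *oscillatory* if all jumps occur at $q=0$, and *rotary* if all occur at $q=2\pi$.

**Definition 2.** A compact set $\mathcal O$ is *uniformly exponentially stable with linear gain* on a forward invariant set $\mathbb S$ if there are $c,\gamma>0$ such that every solution starting in $\mathbb S$ satisfies
$$|x(t,j)|_{\mathcal O}\le c\,e^{-\gamma(t+j)}|x(0,0)|_{\mathcal O}\qquad\forall (t,j)\in\operatorname{dom}x. \tag{3}$$

The definition in [2] allows any $\mathcal K_\infty$ function of $|x(0,0)|_{\mathcal O}$ on the right-hand side.

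## V. Existence and stability of hybrid limit cycles

The time between jumps of (2) depends on the state and is unbounded, so solutions cannot be compared on a common time domain as in [2]. We work with the map from one crossing speed to the next. This map extends continuously across the separatrix (Section V-A), and it shows that $\mathbb X_0$ has full measure (Section V-B). After locating the threshold (Section V-C), we show that, for $I$ below an explicit bound, the map has slope less than one at every fixed point. This gives uniqueness (Section V-D) and stability (Section V-E).

### A. Solution expression and return map

For $v\ge0$, the *launch* with crossing speed $v$ is the solution, without resets, of
$$\dot q=p,\qquad \dot p=-\alpha p-\sin q+u,\qquad q(0)=0,\qquad p(0)=v+J,$$
where from now on $u:=A\mathbf 1_{[0,d]}$. With $g(t):=e^{-at}\sin(bt)/b$, it satisfies
$$q(t)=(v+J)g(t)+\int_0^tg(t-s)\big[u(s)+q(s)-\sin q(s)\big]\,\mathrm ds. \tag{4}$$
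The sensitivity $\eta:=\partial q/\partial v$ solves $\ddot\eta+\alpha\dot\eta+\eta\cos q=0$, with $\eta(0)=0$ and $\dot\eta(0)=1$.

**Lemma 1.** *Every launch has the following properties.*

*(i) $q>0$ on $(0,\pi/b]$, and $p>0$ on $(0,1]$ and at $t=d$.*

*(ii) In each of $v$ and $I$, $q(d)$ is nondecreasing, and $p(d)$ is strictly increasing and unbounded.*

*(iii) On $[0,d]$, $e^{at}(p+aq)\ge Z(t)\cos bt$, where $Z(t):=v+J+A\int_0^te^{as}\cos bs\,\mathrm ds$.*

*(iv) $0\le e^{ad}\eta(d)\le\sinh(\kappa d)/\kappa$.*

**Proof:** On $[0,\pi/b]$ we have $g\ge0$. The function $q\mapsto q-\sin q$ is increasing, Lipschitz and zero at zero. Picard iteration of (4) from zero therefore shows that, on this interval, $q$ is nonnegative and nondecreasing in $v$ and $I$. By (4), $q>0$ on $(0,\pi/b)$, and the nonlinear term then gives $q(\pi/b)>0$.

Since $g(0)=0$, the functions $p$ and $p+aq$ are given by (4) with $g$ replaced, respectively, by
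$$\dot g(t)=e^{-at}\sin(\varphi-bt)/b\qquad\text{and}\qquad \dot g(t)+ag(t)=e^{-at}\cos bt,$$
where $\varphi:=\arccos a$. As $\varphi>\sin\varphi=b$, both kernels are positive on $[0,1]$. This proves (i) and (ii). Item (iii) follows by dropping $q-\sin q$ and using $\cos b(t-s)\ge\cos bt\cos bs$.

Finally, $\eta(d)\ge0$ by (ii). The function $y=e^{at}\eta$ solves $\ddot y=(a^2-\cos q)y$, and $|a^2-\cos q|\le\kappa^2$. Comparison with $\ddot y=\kappa^2y$ gives (iv). $\blacksquare$

Define
$$\Gamma(v,I):=p(d)-p_s(q(d)).$$
By Lemma 1(ii) and (F2), $\Gamma$ is continuous, and it is strictly increasing and unbounded in each argument. In view of (F3), we call the launch a *swing* if $\Gamma<0$ and a *turn* if $\Gamma>0$. In both cases, let $T(v)$ be the first positive time at which $q\in\{0,2\pi\}$, and set
$$P(v):=|p(T(v))|>0 .$$
For given $I$, at most one speed $v_c\ge0$ satisfies $\Gamma(v_c,I)=0$, and it exists whenever some launch is a swing. Its launch converges to the saddle. We set $T(v_c):=\infty$ and $P(v_c):=w$.

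**Lemma 2.** *The map $P$ is continuous and strictly increasing on $[0,\infty)$. If $d<T(v)<\infty$, then $P$ is continuously differentiable near $v$, and*
$$e^{\alpha T}PP'=v+J+Ae^{\alpha d}\eta(d). \tag{5}$$
*If $v_c$ exists, then $P'(v_c)=0$.*

**Proof:** For $v\neq v_c$, the crossing at time $T$ is transversal. Together with Lemma 1(i), this shows that $T$ and $P$ are continuous at $v$, and continuously differentiable if $T>d$.

Let $W:=e^{\alpha t}\big(p\dot\eta+(\alpha p+\sin q)\eta\big)$. Differentiation gives
$$\dot W=u\,\tfrac{\mathrm d}{\mathrm dt}(e^{\alpha t}\eta),\qquad W(0)=v+J.$$
If $T>d$, then $T'=-\eta(T)/p(T)$ and $\dot p(T)=-\alpha p(T)$. Hence $PP'=e^{-\alpha T}W(T)$, which is (5).

As $v\to v_c$, the state at time $d$ tends to a point of the stable manifold. The launch then passes arbitrarily close to the hyperbolic saddle and leaves arbitrarily close to one of its unstable branches. Both branches meet the boundary of the strip transversally with speed $w$. Thus $P(v)\to w$ and $T(v)\to\infty$. By (5), $P'(v)\to0$, and so $P'(v_c)=0$.

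By (5), $P$ is strictly increasing where $T>d$. The remaining speeds form the interval on which $q(d)\ge2\pi$. Up to time $T$, their launches are disjoint orbits of one autonomous system and are graphs over $q$. So $P$ is strictly increasing there too. $\blacksquare$

Along a solution in $\mathbb X_0$, the speeds $v_j$ just before the $j$-th jump obey $v_{j+1}=P(v_j)$. By Lemma 2, they form a monotone sequence.

### B. Forward invariant set $\mathbb X_0$

**Proposition 2.** *For every $I>0$, the set $\mathbb X_0$ is forward invariant. For every $(\tau,\sigma)$, it contains $(q,p,\tau,\sigma)$ for almost every $(q,p)\in[0,2\pi]\times\mathbb R$.*

**Proof:** Invariance follows from the definition. Fix $(\tau,\sigma)$, and let $\Phi_t$ be the corresponding flow of $(q,p)$ without resets. Since $P>0$, an initial condition can lie outside $\mathbb X_0$ in only two ways.

First, its solution may converge to the saddle without reaching $\mathcal D$. It then lies in the image of the stable manifold under the diffeomorphism $\Phi_\tau^{-1}$, which is a null set.

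Second, its solution may first reach $\mathcal D$ with speed zero, or with a speed in $\bigcup_{n\ge0}P^{-n}(v_c)$. As $P$ is injective, these speeds correspond to countably many points $z$ of the plane. The initial condition lies on one of the locally Lipschitz curves $t\mapsto\Phi_t^{-1}(z)$, whose union is null. $\blacksquare$

### C. Critical impulse

Since $w<2$, the launch with $v=w$ and no input has energy below $2$, so $\Gamma(w,0)<0$. There is therefore a unique $I_c=I_c(\alpha,d)>0$ such that
$$\Gamma(w,I_c)=0. \tag{6}$$
This is the impulse that sends a pendulum falling from the upright position exactly back to the upright position.

**Proposition 3.** *The critical impulse satisfies*
$$\pi\alpha<I_c<\frac{4\alpha}{1-5d^2/24}<\bar I:=\frac{2\pi\alpha}{1+d^2/5}. \tag{7}$$

**Proof:** The last inequality holds because $4(1+1/5)<2\pi(1-5/24)$. Let $\Delta:=p_s(0)-w$, which equals $I_c$ when $d=0$.

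*Step 1: $\pi\alpha<\Delta<4\alpha$.* For $y\in(0,\pi)$, put
$$S(y):=p_s(\pi-y),\quad U(y):=p_u(\pi-y),\quad \beta:=\frac{\sin y}{S},\quad \omega:=\frac{\sin y}{U}-\alpha .$$
Then $S'=\alpha+\beta$ and $U'=\omega$. With $\phi(z):=z(z+\alpha)$, we get
$$\beta'\sin y=\beta\big(\cos y-\phi(\beta)\big),\qquad \omega'\sin y=(\omega+\alpha)\big(\cos y-\phi(\omega)\big).$$
As $y\to0$, (F1) gives $S\sim y/\lambda$ and $U\sim\lambda y$. Thus $\beta$ and $\omega$ both tend to $\lambda$, and $\phi(\lambda)=1$.

We use the following fact twice: if $f(0^+)=0$ and $f'>0$ wherever $f\le0$, then $f>0$. Indeed, if $f(y_0)\le0$, then $f$ has a negative interior minimum on $[0,y_0]$, which is impossible.

Take first $f_1:=\phi(\beta)-\cos y$. Where $f_1\le0$, we have $\beta'\ge0$ and hence $f_1'\ge\sin y>0$. So $f_1>0$. Take next $f_2:=\beta-\omega$. Where $f_2\le0$,
$$f_2'\sin y=(\omega+\alpha)\big(\phi(\omega)-\cos y\big)-\beta f_1\ge\alpha f_1>0.$$
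So $f_2>0$. It follows that $(S-U)'=\alpha+f_2>\alpha$, which gives $S>U$ and $\Delta>\pi\alpha$.

Moreover, $(SU)'=2\sin y-f_2\,(S-U)<2\sin y$, so $SU<4\sin^2(y/2)$. Consequently,
$$(S-U)'=2\alpha-(S-U)\frac{\sin y}{SU}<2\alpha-\tfrac12(S-U)\cot\tfrac y2 .$$
Equivalently, $\big((S-U)\sin\frac y2\big)'<2\alpha\sin\frac y2$. Integration over $(0,\pi)$ gives $\Delta<4\alpha$.

*Step 2: $d>0$.* Consider the launch with $v=w$ and $I=I_c$, for which $q(d)<\pi$. Regard $\beta=\sin q/p_s(q)$ as a function of $t\in[0,d]$. The gap $h:=p_s(q)-p$ satisfies $\dot h=\beta h-A$, $h(0)=\Delta$ and $h(d)=0$. Hence $h\ge0$ and
$$\Delta=A\int_0^d\exp\Big(-\int_0^t\beta\,\mathrm ds\Big)\mathrm dt. \tag{8}$$
Since $\beta\ge0$, we obtain $I_c\ge\Delta>\pi\alpha$.

By (F2), $p_s\ge2\cos(q/2)$ and $p_s\ge\alpha(\pi-q)\ge2\alpha\cos(q/2)$. So both $\beta$ and $\alpha\beta$ are at most $\sin(q/2)$. Using $0<p\le p_s$, we find
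$$\dot\beta=\frac p{p_s}\big(\cos q+\beta^2+\alpha\beta\big)\le1-\sin^2\tfrac q2+\sin\tfrac q2\le\tfrac54 .$$
As $\beta$ vanishes at $t=0$, (8) gives $\Delta\ge A\int_0^d(1-5t^2/8)\,\mathrm dt=I_c(1-5d^2/24)$. Step 1 completes the proof. $\blacksquare$

### D. Existence and uniqueness of hybrid limit cycles

We bound the slope of $P$ at its fixed points, first for swings and then for turns.

**Lemma 3.** *Let $I>0$, and let the launch with speed $v$ be a swing. If $P(v)=v$, then $P'(v)<1$. If $d=0$, then $P'(v)<\rho$, whether or not $v$ is a fixed point.*

**Proof:** By Lemma 1(i), $T>\pi/b>d$. For $V:=p^2+\alpha qp+2(1-\cos q)$, differentiation gives
$$\tfrac{\mathrm d}{\mathrm dt}(e^{\alpha t}V)=2e^{\alpha t}u\,(p+aq)+\alpha e^{\alpha t}\big[2(1-\cos q)-q\sin q\big].$$
The bracket equals $2\sin q\,(\tan\frac q2-\frac q2)$, which is positive for $q\in(0,\pi)$. By Lemma 1(iii), the first term is at least $2Z\dot Z$ on $[0,d]$. Since $V(0)=Z(0)^2$ and $V(T)=P^2$,
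$$e^{\alpha T}P^2>Z(d)^2. \tag{9}$$
If $d=0$, then $Z(d)=v+I$, and (5) and (9) give $P'<e^{-aT}<\rho$.

In general, let $k_1:=5/6$ and $k_2:=e^a\sinh(\kappa)/\kappa>1$. We have $Z(d)\ge v+J+A\sin d\ge v+k_1I$. By Lemma 1(iv), the right-hand side of (5) is at most $v+k_2I$. Hence (5) and (9) give
$$P'<\rho\,\frac{v+k_2I}{v+k_1I}\le\rho\,\frac{k_2}{k_1},\qquad\quad P'<\frac{P\,(v+k_2I)}{(v+k_1I)^2}. \tag{10}$$
If $a\ge1/4$, we use the first bound. Since $\sinh(\kappa)/\kappa\le\sinh(\sqrt2)/\sqrt2<1.37$, it gives
$$P'<1.2\cdot1.37\,e^{-(\pi-1)/4}<1.$$
If $a<1/4$, then $k_2<1.29\cdot1.19<2k_1$. The second bound with $P=v$ then gives $P'<1$. $\blacksquare$

**Remark 1.** In the linearized model of [2], the return map has slope exactly $\rho$. With Dirac pulses, every swing of the nonlinear pendulum thus contracts crossing speeds strictly more than the linear model predicts.

For a turn, integration of $\dot p$ over $[0,T]$ gives
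$$P(v)-v=J+A\min\{T,d\}-2\pi\alpha-\int_0^T\sin q\,\mathrm dt. \tag{11}$$
By (4), $q\ge vg$ on $[0,\pi/b]$, so $T\to0$ as $v\to\infty$. Therefore
$$\lim_{v\to\infty}\big(P(v)-v\big)=J-2\pi\alpha. \tag{12}$$

**Lemma 4.** *Let $I<\bar I$, and let the launch with speed $v$ be a turn with $P(v)=v$. Then $T>d$ and $P'(v)<1$.*

**Proof:** Suppose that $T\le d$. The energy balance and the Cauchy–Schwarz inequality give $2\pi A=\alpha\int_0^Tp^2\mathrm dt\ge4\pi^2\alpha/T$. Then $I\ge AT\ge2\pi\alpha$, a contradiction. So $T>d$.

Let $t_\pi$ be the time at which $q=\pi$. We claim that $t_\pi\ge d/2$, and we may assume $t_\pi<d$. Let $\hat p(q)$, for $q\in[0,2\pi]$, be the speed at angle $q$ when the torque $A$ is never switched off. It agrees with the speed of the launch up to $q(d)$ and dominates it afterwards. In particular, $\hat p>0$ and $\hat p(2\pi)\ge v=\hat p(0)$.

For $y\in[0,\pi]$, put $p_\pm:=\hat p(\pi\pm y)$ and $Q:=(p_+^2-p_-^2)/2$. From $\hat p\hat p'=A-\sin q-\alpha\hat p$, we obtain $Q'=2A-\alpha(p_++p_-)$ and
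$$Q''=-\alpha\Big[A\Big(\frac1{p_+}-\frac1{p_-}\Big)+\Big(\frac1{p_+}+\frac1{p_-}\Big)\sin y\Big].$$
Thus $Q''<0$ wherever $Q<0$, so $Q$ has no negative interior minimum. Since $Q(0)=0$ and $Q(\pi)\ge0$, we get $p_+\ge p_-$. The claim follows from
$$d-t_\pi\le\int_0^\pi\frac{\mathrm dy}{p_+}\le\int_0^\pi\frac{\mathrm dy}{p_-}=t_\pi .$$

Now $\sin q$ is positive on $(0,t_\pi)$ and negative on $(t_\pi,T)$. By (11), its integral is $I-2\pi\alpha<0$. Hence
$$\int_0^Te^{\alpha t}\sin q\,\mathrm dt<e^{\alpha t_\pi}(I-2\pi\alpha)\le e^{ad}(I-2\pi\alpha). \tag{13}$$
Integration of $\frac{\mathrm d}{\mathrm dt}(e^{\alpha t}p)=e^{\alpha t}(u-\sin q)$ gives
$$e^{\alpha T}P=v+J+Ae^{ad}\,\frac{\sinh ad}a-\int_0^Te^{\alpha t}\sin q\,\mathrm dt. \tag{14}$$
Furthermore, since $(1+a^2)^n-a^{2n}$ is nondecreasing in $a$,
$$\frac{\sinh\kappa d}\kappa-\frac{\sinh ad}a=\sum_{n\ge1}\frac{(1+a^2)^n-a^{2n}}{(2n+1)!}\,d^{2n+1}\le\Big(\frac{\sinh\sqrt2}{\sqrt2}-\sinh1\Big)d^3\le\frac{d^3}5 .$$
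Subtracting (14) from (5), and using this bound, Lemma 1(iv) and (13), we conclude that
$$e^{\alpha T}P\,(P'-1)<e^{ad}\big[I(1+d^2/5)-2\pi\alpha\big]<0.\qquad\blacksquare$$

We can now list the hybrid limit cycles.

**Theorem 1.** *Let $\alpha\in(0,2)$ and $d\in[0,1]$, and let $I_c$ and $\bar I$ be as in (6) and (7).*

*(i) If $0<I<I_c$, then $\mathcal H_I$ has exactly one hybrid limit cycle, and it is oscillatory.*

*(ii) If $I=I_c$, there is no hybrid limit cycle. Along every solution in $\mathbb X_0$, $v_j\to w$ and the time between jumps tends to infinity.*

*(iii) If $I_c<I<\bar I$, there are exactly two hybrid limit cycles. They are rotary and are exchanged by $\sigma\mapsto-\sigma$.*

*(iv) Let $I\ge\bar I$. If $d=0$, there is no hybrid limit cycle, and $v_j\to\infty$ along every solution in $\mathbb X_0$. If $d>0$, hybrid limit cycles exist and all of them are rotary.*

*In particular, an oscillatory hybrid limit cycle exists if and only if $I<I_c$.*

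**Proof:** The sequence $(v_j)$ is monotone, so it is constant along a periodic solution. Conversely, let $v^\star\neq v_c$ be a fixed point of $P$, and put $T^\star:=T(v^\star)$. If its launch is a swing, $\sigma$ alternates, and we obtain one cycle, generated by a $(2T^\star,2)$-periodic solution. If it is a turn, $\sigma$ is constant, and we obtain two cycles, generated by $(T^\star,1)$-periodic solutions. It remains to find the fixed points.

A continuous function on an interval whose derivative exists and is negative at each of its zeros has at most one zero. It is positive to the left of that zero and negative to the right. By Lemmas 2 and 3, this applies to $P(v)-v$ on $[0,v_c]$, for every $I$ for which $v_c$ exists.

If some fixed point is a swing, it follows that $w=P(v_c)<v_c$. This means $\Gamma(w,I)<0$, that is, $I<I_c$. Conversely, if $I<I_c$, then $v_c$ exists and $P(v_c)=w<v_c$. Since $P(0)>0$, there is a fixed point in $(0,v_c)$. Finally, $v_c$ is itself a fixed point exactly when $I=I_c$. Thus, for $I>I_c$, every fixed point is a turn.

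Let $I<\bar I$. By Lemma 4, the observation above applies on all of $[0,\infty)$. By $P(0)>0$ and (12), there is exactly one fixed point $v^\star$. As $P$ is continuous and increasing,
$$P^n(v)\to v^\star\qquad\text{for every } v\ge0. \tag{15}$$
Since $I_c<\bar I$, this proves (i)–(iii).

Let $I\ge\bar I$. If $d>0$, then $J=0$, and (12) provides a fixed point. If $d=0$, the energy decreases during a turn, so the speed at $q\in(0,\pi)$ exceeds the speed at $2\pi-q$. Hence $\int_0^T\sin q\,\mathrm dt<0$, and (11) gives $P(v)-v>I-2\pi\alpha\ge0$. So $P$ has no fixed point, $P(v)>v$ for all $v$, and $v_j\to\infty$. $\blacksquare$

### E. Stability properties of the hybrid limit cycles

In cases (i) and (iii) of Theorem 1, let $\mathcal O_I$ be the union of the hybrid limit cycles, which is compact. Solutions can stay arbitrarily long near the saddle, so convergence cannot be uniform on all of $\mathbb X_0$. For $L>0$, let $\mathbb X_L$ be the set of points of $\mathbb X_0$ whose solution satisfies $|p|\le L$ throughout and has all flow intervals of length at most $L$. Each $\mathbb X_L$ is forward invariant.

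**Theorem 2.** *Let $\alpha\in(0,2)$, $d\in[0,1]$ and $I\in(0,\bar I)\setminus\{I_c\}$.*

*(i) The set $\mathcal O_I$ is uniformly exponentially stable with linear gain on every $\mathbb X_L$, with a rate $\gamma$ independent of $L$.*

*(ii) For large $L$, $\mathbb X_L$ contains a neighborhood of $\mathcal O_I$ in $\mathbb X$. Moreover, $\bigcup_L\mathbb X_L=\mathbb X_0$. Hence the solution from almost every initial condition converges exponentially to $\mathcal O_I$.*

*(iii) Every bounded subset of $\mathbb X_0$ from which (3) holds uniformly, even with a $\mathcal K_\infty$ gain, is contained in some $\mathbb X_L$.*

**Proof:** Let $\xi^\star(s)$ be the components $(q,p,\tau)$ of the launch with speed $v^\star$, continued past $T^\star$ without reset. Then $\mathcal O_I=\xi^\star([0,T^\star])\times\{-1,1\}$, so $\sigma$ does not affect distances to $\mathcal O_I$.

*One flow interval.* Let $\delta:=|x(0,0)|_{\mathcal O_I}$ be attained at $\xi^\star(s)$, and let $\xi$ be the flow from $x(0,0)$ without resets. The two timers differ by at most $\delta$, so the two torques differ by at most $A\delta$ in $L^1$. By Grönwall's inequality, there is a constant $C$ such that
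$$|\xi(t)-\xi^\star(s+t)|\le C\delta,\qquad 0\le t\le T^\star+1 .$$
The velocity of $\xi^\star$ is nonzero at $0$ and $T^\star$. Fix $\theta\in(0,\min\{1,T^\star/2\})$ and $\nu>0$ such that its modulus is at least $\nu$ on $[0,\theta]\cup[T^\star-\theta,T^\star+\theta]$.

Let $\delta$ be small. While $s+t\le\theta$, no jump occurs because $p>0$ and $q<2\pi$. While $\theta\le s+t\le T^\star-\theta$, no jump occurs because the angle of $\xi^\star$ stays in a compact subset of $(0,2\pi)$. On the last interval, that angle crosses the boundary with speed at least $\nu$. The first jump time $t_1$ therefore satisfies $|s+t_1-T^\star|\le C\delta/\nu$. Since $\xi^\star$ is Lipschitz, there is $C_1\ge1$ such that, for all small $\delta$,
$$t_1\le T^\star+1,\qquad \max_{t\le t_1}|x(t,0)|_{\mathcal O_I}\le C_1\delta,\qquad |v_1-v^\star|\le C_1\delta. \tag{16}$$

*Local estimate.* By Lemmas 3 and 4, we can choose $r\in(P'(v^\star),1)$. For small $\delta$, we have $|v_j-v^\star|\le C_1r^{j-1}\delta$ for all $j\ge1$. Just after the $j$-th jump, the distance to $\mathcal O_I$ is at most $|v_j-v^\star|$. Applying (16) to each flow interval gives
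$$|x(t,j)|_{\mathcal O_I}\le C_1^2r^{j-1}\delta,\qquad t+j\le(j+1)(T^\star+2).$$
Hence there are $\delta_0,c_0>0$ such that (3) holds whenever $\delta\le\delta_0$, with $c=c_0$ and $\gamma=-\ln r/(T^\star+2)$. This also proves the first claim of (ii).

*Proof of (i).* On $\mathbb X_L$ we have $P^{n-1}(0)\le v_n\le P^{n-1}(L)$. By (15), there is an $n$, depending only on $L$, such that $|v_n-v^\star|\le\delta_0$. Up to the $n$-th jump, $t+j\le n(L+1)$, and the distance to $\mathcal O_I$ is at most a constant $C_L$. After that jump, the local estimate applies. For $\delta>\delta_0$, (3) therefore holds with
$$c=\max\{C_L/\delta_0,\ c_0\}\,e^{\gamma n(L+1)}.$$
The same constant works for $\delta\le\delta_0$.

*Proof of (ii).* Along a solution in $\mathbb X_0$, $v_j\to v^\star$ and $T(v_j)\to T^\star$. Its speed and its flow intervals are thus bounded, so it lies in some $\mathbb X_L$. Proposition 2 gives the last claim.

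*Proof of (iii).* The assumed estimate bounds $|p|$ uniformly. It also provides a time $t_0$ after which all these solutions stay within $\delta_0$ of $\mathcal O_I$. By (16), no flow interval is longer than $t_0+T^\star+1$. $\blacksquare$

**Remark 2 (Robustness).** Under the assumptions of Theorem 2, $\mathcal O_I$ is a compact asymptotically stable set of a system satisfying the hybrid basic conditions. As in [2], the robustness results of [3, Chapter 7] therefore apply.

## VI. Illustration

The nonlinear simulations in [2] use $\alpha=0.5$, $d=0$ and $I=0.1$. Here (7) gives $\pi/2<I_c<2$ and $\bar I=\pi$. The convergence observed there thus holds for almost every initial condition, and for every $I\le\pi/2$. For $2\le I<\pi$, almost every solution settles into a rotation. For $I\ge\pi$, almost every solution accelerates without bound. The linearized model predicts a stable oscillation in all three cases.

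After rescaling time, the example in [4] has $\alpha=0.2$, $A=15/64$ and nominal duration $d=0.732$. Since $A<\pi\alpha$, we have $I<I_c$ for every fixed $d\in(0,1]$. For these durations, Theorem 2 supplies the stability assumed in [4].

The next result shows that the burst duration cannot be arbitrary.

**Proposition 4.** *Let $d=\pi$. There is $k>0$ such that, for all sufficiently small $\alpha>0$ and $A=k\alpha$, system $\mathcal H_I$ has at least two oscillatory hybrid limit cycles.*

**Proof:** For $v\in(0,2)$, let $q_0(t;v)$ be the launch without damping or input. Let $T_0(v)>\pi$ be its half-period, and put $K(v):=\int_0^{T_0}\dot q_0^2\,\mathrm dt$. Since $q_0(\pi;1)>0$, we can choose $k$ with $kq_0(\pi;1)>K(1)$. As $v\to0$, we have $q_0(\pi;v)=O(v^3)$ and $K(v)\sim\pi v^2/2$. So $kq_0(\pi;\bar v)<K(\bar v)$ for some $\bar v\in(0,1)$.

For small $\alpha$, all launches with $v\in[0,1]$ keep their energy below $2$. The positivity argument for (4) does not require $d\le1$, so they return to $q=0$ at a time $T>\pi/b>d$. The return is transversal by (F1). Hence $P$ is continuous and positive on $[0,1]$. For fixed $v\in(0,1]$ and $\alpha\to0$, the energy balance reads
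$$\tfrac12\big(P(v)^2-v^2\big)=Aq(\pi)-\alpha\int_0^Tp^2\,\mathrm dt=\alpha\big[kq_0(\pi;v)-K(v)+o(1)\big].$$
Thus $P(0)>0$, $P(\bar v)<\bar v$ and $P(1)>1$ for small $\alpha$. This gives two fixed points. $\blacksquare$

## VII. Pulse amplitude adaptation

### A. Achievable amplitudes

For $I<I_c$, let $M(I)$ be the largest value of $q$ on $\mathcal O_I$.

**Proposition 5.** *For $\alpha\in(0,2)$ and $d\in[0,1]$, the map $M$ is an increasing homeomorphism from $(0,I_c)$ onto $(0,\pi)$.*

**Proof:** In the region $0\le q<\pi$, $p>0$, free orbits are disjoint graphs of decreasing functions. By Lemma 1(ii), the amplitude $\mu(v,I)$ of a swing is therefore strictly increasing in both arguments. It is continuous, and it tends to $\pi$ as the launch approaches the stable manifold. We have $P=\psi\circ\mu$, where $\psi(q)<w$ is the speed at the bottom after release from rest at $q$, and $\psi$ is strictly increasing.

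If $I<I'<I_c$, the launch with speed $v^\star(I)<w$ and impulse $I'$ is a swing, and it returns with a speed above $v^\star(I)$. Hence $v^\star(I')>v^\star(I)$, and $M=\psi^{-1}\circ v^\star$ is strictly increasing.

Given $q^\star\in(0,\pi)$, put $v:=\psi(q^\star)$. Dissipation gives $\mu(v,0)<q^\star$, while $\mu(v,I)\to\pi$ as $I$ increases to the zero of $\Gamma(v,\cdot)$. So $\mu(v,I)=q^\star$, and thus $P(v)=v$, for some $I>0$. By Theorem 1, $I<I_c$. Hence $M$ is onto, and a monotone bijection between intervals is a homeomorphism. $\blacksquare$

### B. Adaptation rule

Let $d=0$ and fix a target amplitude $q^\star\in(0,\pi)$. The rule proposed in [2] applies $I^+\in I-\varepsilon\,\mathrm{SGN}(q-q^\star)$ whenever the velocity changes sign.

Let $I_n$ be the size of the $n$-th pulse and $z_n$ the speed just after it. The ensuing motion is a swing when $z_n<z_c:=p_s(0)=w+I_c$. Denote its return speed by $R(z_n)\in(0,w)$, so that $P(v)=R(v+I)$. By Lemmas 2 and 3, $0<R'<\rho$. Let $z^\star$ be the speed that produces the amplitude $q^\star$, and put $I^\star:=z^\star-R(z^\star)=M^{-1}(q^\star)$. As long as the motion consists of swings and $I_n>0$, the adaptive loop obeys exactly
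$$I_{n+1}=I_n-\varepsilon s_n,\qquad z_{n+1}=R(z_n)+I_{n+1},\qquad s_n\in\mathrm{SGN}(z_n-z^\star). \tag{17}$$

**Theorem 3.** *Let $\alpha\in(0,2)$, $d=0$, $q^\star\in(0,\pi)$ and $I_0\in(0,I_c)$. There is $\varepsilon^\star>0$ such that, for all $\varepsilon\in(0,\varepsilon^\star)$ and $z_0\in(0,z_c)$, every solution of (17) stays in $0<I_n<I_c$, $0<z_n<z_c$ and satisfies*
$$\limsup_{n\to\infty}|I_n-I^\star|\le\frac\varepsilon{1-\rho},\qquad \limsup_{n\to\infty}|z_n-z^\star|\le\frac\varepsilon{(1-\rho)^2}.$$
*In particular, the ultimate amplitude error is $O(\varepsilon)$.*

**Proof:** Extend $R$ continuously by constants to $\mathbb R$, so that (17) is defined for all $n$. Put $\tilde z_n:=z_n-z^\star$, $\tilde I_n:=I_n-I^\star$ and $B:=\varepsilon/(1-\rho)$. Then
$$\tilde z_{n+1}=r_n\tilde z_n+\tilde I_{n+1},\qquad r_n\in[0,\rho]. \tag{18}$$

A *run* is a maximal block of consecutive indices on which $s_n$ is constant. Consider a run with $s_n=1$ that starts at $l$ and contains $m$. On it, $\tilde z_n\ge0$, so (18) gives
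$$0\le\tilde z_m\le\rho^{m-l}(\tilde z_l-\tilde I_l)+\sum_{i=0}^{m-l}\rho^i(\tilde I_m+i\varepsilon).$$
The weights $\rho^i$ sum to at least one, and the weighted mean of $i$ is at most $\rho/(1-\rho)$. Hence
$$\tilde I_{m+1}\ge-B-\rho^{m-l}\max\{\tilde z_l-\tilde I_l,\,0\}. \tag{19}$$
So the run is finite. If $l\ge1$, then $\tilde z_l-\tilde I_l=r_{l-1}\tilde z_{l-1}\le0$, and (19) gives $\tilde I_{m+1}\ge-B$. The symmetric statements hold for runs with $s_n=-1$. Since $\tilde I_n$ is monotone on each run, $|\tilde I_n|\le B$ from the end of the second run onwards. With (18), this proves both bounds.

It remains to show that the extension of $R$ is never used. Suppose $s_0=1$, the other case being symmetric. On the first run, we use $\tilde I_{m+1}=\tilde I_0-(m+1)\varepsilon$ when $m\le\varepsilon^{-1/2}$, and (19) otherwise. This gives $\tilde I_{m+1}\ge\min\{\tilde I_0,0\}-o(1)$ as $\varepsilon\to0$, uniformly in $z_0$. The second run increases $\tilde I_n$ to at most $B$. Thus all $I_n$ lie within $o(1)$ of the segment joining $I_0$ and $I^\star$, and so in $(0,I_c)$ for small $\varepsilon$. Then (17) gives $0<z_{n+1}<w+I_c=z_c$.

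Finally, the amplitude is a continuously differentiable function of $z$ near $z^\star$, because $\dot p=-\sin q^\star\ne0$ at the turning point. $\blacksquare$

## VIII. Conclusion

For the underdamped nonlinear pendulum with bursts of duration at most one, a unique and exponentially stable oscillation exists exactly when $I<I_c$, and it then attracts almost every initial condition. For Dirac pulses, the behavior is determined for every $I$, and slow one-bit adaptation reaches any amplitude below $\pi$ up to an error proportional to the step.

We have not determined the number of rotary cycles when $d>0$ and $I\ge\bar I$. Also open are the largest burst duration that guarantees uniqueness of the oscillation, which lies between $1$ and $\pi$, and the analysis of adaptation when $d>0$.
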